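\documentclass[final,11pt,3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Tails of Recursive Sums and Maxima of Dependent Terms\\ with Application to Random Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Power laws for the fixed-point equations behind PageRank and the Max-Linear Model are classically derived for independent terms. Here the terms may depend on each other, on their weights and on their number. We assume that the joint law of the weights and of the ranks of the terms has a limit in the upper tail, together with a moment bound and a Cram\'er-type condition. Then every nonzero nonnegative solution has a tail exponent, which is one of two numbers determined by that limit. If the exponent is positive and the limit is non-arithmetic, the solution is regularly varying. For a common dependence structure, the solutions of the sum and maximum equations that have a suitable finite moment share their exponent if and only if the terms are asymptotically independent. For unimodular networks satisfying the limit and moment conditions, we obtain a criterion for PageRank to have the tail exponent of the weighted in-degree.
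\end{abstract}

\end{frontmatter}

\section{Introduction}\label{S1}

The influence of a node in a large network is often modeled by one of the equations
\begin{equation}\label{fp}
R=^D\sum_{j=1}^{N}A_jR_j+Q,\qquad\qquad R=^D\Big(\bigvee_{j=1}^{N}A_jR_j\Big)\vee Q .
\end{equation}
Here $N$ is the number of followers of the node, $R_j=^DR$ are their influences, $A_j$ are weights and $Q$ is a personalization value. All these random variables (r.v.s) are finite and nonnegative. The first equation describes PageRank \cite{JO10,VL}. The second corresponds to the Max-Linear Model \cite{JO15,M21}.

\begin{definition}
A r.v.\ $R$ has tail exponent $k\in[0,\infty]$ if $\log P\{R>x\}/\log x\to-k$ as $x\to\infty$. It is regularly varying with tail index $k\in(0,\infty)$ if $x^kP\{R>x\}$ is slowly varying.
\end{definition}

For $N=1$, the power-law tail of $R$ is due to Kesten \cite{Ke} and Goldie \cite{Go}. We recall its extension to trees in a simplified form.

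\begin{theorem}\label{T1}\cite{JO12,JO15}
Let $\{R_j\}$ be i.i.d.\ and independent of $(Q,N,\{A_j\})$, and let $P\{Q>0\}>0$. Suppose that, for some $j$, the law of $\log A_j$ on $\{N\ge j,A_j>0\}$ is nonzero and non-arithmetic. Suppose also that for some $1<\alpha<\beta$
\[
E\sum_{j=1}^NA_j<1,\qquad E\sum_{j=1}^NA_j^\alpha=1,\qquad E\Big(Q+\sum_{j=1}^NA_j\Big)^\beta<\infty .
\]
Then, for the finite-mean solution of either equation in (\ref{fp}), $x^\alpha P\{R>x\}$ has a finite positive limit.
\end{theorem}

Heavy-tailed $Q$ and $N$ are treated in \cite{AF,JO10,VL}. In \cite{OC} a weight may depend on the influence of its own follower. The set of all solutions of the homogeneous equation is described in \cite{ABM}. In all these works different followers are independent. Beyond that setting, tail bounds are known for particular models, such as preferential attachment \cite{BO}, undirected graphs \cite{HHL} and directed polymers \cite{JL}.

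Followers in a real network belong to common communities and have followers in common. For this reason Markovich \cite{M21}, building on \cite{MR}, proposed to study (\ref{fp}) without independence among the $R_j$ or between them and $N$; see also \cite{M22}. Her results concern one step of the recursion. They take the $R_j$ to be regularly varying and assert that the sum and the maximum inherit the smallest tail index. She points out that this assumption is essential, that it had been justified only under independence, and that conditions for a power law on the general limiting graphs of \cite{GHL} were missing. This leaves three questions. Is a solution of (\ref{fp}) with dependent terms regularly varying? What is its tail index? Is that index the same for sums and maxima?

We answer these questions for dependence structures that have a limit in the upper tail, under a moment bound and a Cram\'er-type condition. Nothing is assumed about the tail of $R$. The function $E\sum_jA_j^s$ of Theorem \ref{T1} is replaced by a function $m(s)$ computed from the limit. Every nonzero solution has a tail exponent. If it is positive, it is a root of $m(s)=1$, and in the non-arithmetic case the solution is regularly varying. The functions $m$ for sums and maxima differ unless the followers are asymptotically independent. In one step this difference affects only a constant factor in the tail, but at the fixed point it changes the exponent.

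With dependent terms the equation for the tail is in general nonlinear even at infinity, so the renewal equation behind Theorem \ref{T1} is not available. We compare the quantile function of $R$ with power functions instead. Several ingredients have precedents.
\begin{itemize}
\item For a given tail index, constants of the form $m(s)$ are known from the aggregation of dependent risks \cite{BFG}.
\item For $N=1$ the equation is linear and describes the stationary law of a Markov chain. Closely related asymptotics for asymptotically homogeneous chains appear in \cite{BK,DKW}.
\item Touching by test functions comes from the theory of viscosity solutions \cite{CL}, which was applied to a different distributional recursion in \cite{ABL}.
\item The propagation of a minimum in our last step follows the Choquet--Deny argument in \cite[Ch.~XI]{Fe}.
\end{itemize}

Section \ref{S2} contains the main results and Section \ref{S3} applies them to PageRank. Their scope is discussed in Section \ref{S4}. Proofs are collected in Section \ref{S5}.

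\section{Revision of Theorem \ref{T1} for Dependent Terms}\label{S2}

We write $\oplus$ for either $+$ or $\vee$. Let
\[
q(t)=\inf\{x\ge0:\ P\{R>x\}\le1/t\},\qquad t>1,
\]
be the tail quantile function of $R$. If $R_j=^DR$, then $R_j=q(Z_j)$ on a possibly enlarged probability space, where $Z_j$ is standard Pareto, i.e.\ $P\{Z_j>z\}=1/z$ for $z\ge1$; see \cite{Ru}. We call $Z_j$ the \emph{rank} of follower $j$. Whatever the dependence, (\ref{fp}) takes the form
\begin{equation}\label{eq}
R=^D\bigoplus_{j=1}^NA_j\,q(Z_j)\ \oplus\ Q .
\end{equation}
The law of $(Q,N,(A_j,Z_j)_{j\le N})$ is called the \emph{dependence structure}. A \emph{solution} is a law on $[0,\infty)$ whose quantile function satisfies (\ref{eq}). We require only $Z_j>1$, and not that the ranks be Pareto, since in a network a follower need not be distributed as a typical node.

Put $Z^*=\max_{j\le N}Z_j$, with $Z^*=0$ if $N=0$. The first two conditions are as follows.

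\medskip\noindent
(A1) As $t\to\infty$, $tP\{Z^*>t\}\to\tau\in(0,\infty)$. Given $Z^*>t$, the point configuration $\{(A_j,Z_j/Z^*)\}_{j\le N}$ converges in distribution to a configuration $\{(a_j,w_j)\}_j$.

\medskip\noindent
(A2) For some $\beta>0$,
\[
P\Big\{\bigoplus_{j\le N}A_jZ_j^{1/\beta}>x\Big\}=O(x^{-\beta})\qquad\mbox{and}\qquad P\{Q>x\}=O(x^{-\beta}).
\]

A configuration is a multiset in $[0,\infty)\times(0,1]$ with finitely many points in $\{w>\eps\}$ for each $\eps>0$. Convergence of configurations means convergence of $\sum_jh(a_j,w_j)$ for all bounded continuous $h$ that vanish for small $w$. Thus followers of negligible relative rank disappear in the limit, and the limit may have infinitely many points.

For $s>0$ define
\begin{equation}\label{m}
S(s)=\bigoplus_ja_jw_j^{1/s},\qquad m(s)=\tau E\,S(s)^s,\qquad m_t(s)=tP\Big\{\bigoplus_{j\le N}A_j(Z_j/t)^{1/s}>1\Big\}.
\end{equation}
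We shall see that $m_t(s)\to m(s)$ for $s<\beta$. So $m(s)$ is the factor by which one step multiplies a Pareto tail of index $s$. The Cram\'er-type condition is the following.

\medskip\noindent
(A3) There are $0<p<\alpha<\beta$ with $m(p)<1$ and $m(\alpha)=1$.

\medskip
By Lemma \ref{L2} below, the set $\{s>0:m(s)<1\}$ is then an interval $(\alpha',\alpha)$ with $0\le\alpha'<p$. The only roots of $m(s)=1$ are $\alpha$ and, if it is positive, $\alpha'$.

\begin{definition}\label{D2}
Fix $s<\beta$. For sums, an index $j$ is active if $a_j>0$. For maxima, it is active if $a_jw_j^{1/s}=S(s)>0$. The limit in (A1) is non-arithmetic at $s$ if there is no $d>0$ such that, almost surely, $\log w_j-s\log S(s)\in d\mathbb Z$ for all active $j$.
\end{definition}

\begin{theorem}\label{T2}
Let (A1)--(A3) hold, and let $R$ be any solution of (\ref{eq}) with $P\{R>0\}>0$.
\begin{enumerate}
\item $R$ has a tail exponent $k\in\{\alpha',\alpha\}$, and $k=\alpha$ if and only if $ER^p<\infty$.
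\item If $k>0$ and the limit is non-arithmetic at $k$, then $R$ is regularly varying with tail index $k$.
\item Let $k=\alpha$. Suppose that $|m_t(s)-m(s)|\le\Delta(t)$ for all $s$ in a neighborhood of $\alpha$, where $\Delta$ is nonincreasing and $\int_1^\infty\Delta(t)\,dt/t<\infty$. Then $x^\alpha P\{R>x\}$ stays bounded away from $0$ and $\infty$ as $x\to\infty$. It converges if the limit is non-arithmetic at $\alpha$.
\end{enumerate}
\end{theorem}

\begin{remark}\label{R1}
Suppose that the ranks are standard Pareto and independent of $(N,\{A_j\})$.

(1) For fixed $N$, (A1) holds for every copula in the domain of attraction of an extreme value copula \cite[Ch.~5]{Re}. This includes the Gaussian, Student and Gumbel copulas.

(2) For i.i.d.\ ranks and $0<EN<\infty$, the limit is a single point and $m(s)=E\sum_jA_j^s$ for both operations, as in Theorem \ref{T1}.

(3) Let $\beta>1$ and $\bar A=\sum_jA_j$. The first bound in (A2) holds for every copula if $E\bar A^\beta<\infty$. Indeed, Jensen's inequality gives
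\[
E\Big(\sum_jA_jZ_j^{1/\beta}-x\Big)^+\le E(\bar AZ_1^{1/\beta}-x)^+\le E\bar A^\beta\,x^{1-\beta}/(\beta-1),
\]
and it remains to apply Markov's inequality.
\end{remark}

The next example shows that item 2 cannot be strengthened, and that (A1) cannot simply be omitted.

\begin{example}
Take any law $F$ on $[1,\infty)$ with $\sup_tq(2t)/q(t)<\infty$. Let $N=1$ and $Q=0$. Let $Z_1$ be standard Pareto, and let $\zeta$ be independent of it and uniform on $[1/2,3/2]$. Denote by $Z'$ the standard Pareto r.v.\ that is an increasing function of $\zeta Z_1$. Since $P\{\zeta Z_1>x\}=1/x$ for $x\ge3/2$, we have $Z'=\zeta Z_1$ whenever $Z_1\ge3$.

The weight $A_1=q(Z')/q(Z_1)$ is bounded, so (A2) holds for all $\beta$, and $F$ solves (\ref{eq}). Such an $F$ need not have a tail exponent. If $F$ is regularly varying with index $\alpha$, then (A1) holds with the non-arithmetic limit $\{(\zeta^{1/\alpha},1)\}$, and $m(s)=E\zeta^{s/\alpha}$ satisfies (A3). Hence every regularly varying law on $[1,\infty)$ occurs in item 2.
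\end{example}

We now compare the two equations. The followers are called \emph{asymptotically independent} if, almost surely, at most one of the limiting weights $a_j$ is positive.

\begin{theorem}\label{T3}
Let (A1)--(A3) hold for sums. Let $R$ and $M$ be nonzero solutions of the sum and the maximum equation, respectively, for the same dependence structure, with $ER^p<\infty$ and $EM^p<\infty$. Then $R$ has tail exponent $\alpha$.
\begin{enumerate}
\item If the followers are asymptotically independent, then $M$ also has tail exponent $\alpha$.
\item Otherwise $P\{M>x\}=O(x^{-s})$ for some $s>\alpha$.
\end{enumerate}
\end{theorem}

Under (A2) and (A3) the tail of $Q$ is lighter than that of $R$. The next result covers a dominating $Q$, which may also depend on the followers.

\begin{theorem}\label{T4}
Let $Q=q_0(Z_0)$ be regularly varying with tail index $k$, where $q_0$ is its tail quantile function and $Z_0$ is standard Pareto. Let (A1) hold with $Z^*=\max(Z_0,\dots,Z_N)$, jointly with the convergence of $Z_0/Z^*$ to some $w_0\in[0,1]$. Let the first bound in (A2) hold for some $\beta>k$, and let $m(k)<1$ and $m(p)<1$ for some $p\in(0,k)$. Then every solution with $ER^p<\infty$ satisfies
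\[
P\{R>x\}\sim\kappa^kP\{Q>x\},\qquad x\to\infty,
\]
where $\kappa\ge1$ is the unique root of $\tau E\big(S(k)\oplus w_0^{1/k}/\kappa\big)^k=1$.
\end{theorem}

These results apply to any solution that exists. A simple sufficient condition for existence is that for some $c<1$
\begin{equation}\label{mt}
E\sum_{j=1}^NA_jg(Z_j)\le c\,Eg(Z)\qquad\mbox{for all measurable } g\ge0,
\end{equation}
where $Z$ is standard Pareto.

\begin{theorem}\label{T5}
Let (\ref{mt}) hold and $EQ<\infty$. Then (\ref{eq}) has exactly one solution with finite mean. If (A1) holds as well, then $m(1)\le c$.
\end{theorem}

\begin{corollary}\label{C1}
Let $N$ be fixed. Let $(Q,A_1,\dots,A_N)$ have all moments and be independent of the standard Pareto ranks. Assume $P\{Q>0\}>0$, $E\sum_jA_j<1$ and $P\{\max_jA_j>1\}>0$. Define $1<\alpha_1\le\alpha_2\le\alpha_3$ by
\[
E\Big(\sum_jA_j\Big)^{\alpha_1}=1,\qquad E\sum_jA_j^{\alpha_2}=1,\qquad E\max_jA_j^{\alpha_3}=1 .
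\]
As the copula of the ranks ranges over all copulas, the value $\sup\{s:ER^s<\infty\}$ for the finite-mean solution ranges exactly over $[\alpha_1,\alpha_2]$ for sums and over $[\alpha_2,\alpha_3]$ for maxima. Each value is attained as a tail exponent.
\end{corollary}

The two ranges meet only at $\alpha_2$, the index of Theorem \ref{T1}.

\section{Application to Random Networks}\label{S3}

Let $(G,o)$ be a locally finite random rooted directed graph. We assume that it is unimodular \cite{AL}, that is,
\[
E\sum_vh(G,o,v)=E\sum_vh(G,v,o)
\]
for all measurable isomorphism-invariant $h\ge0$. This holds for every local weak limit, in the sense of \cite{AL}, of finite graphs with a uniformly chosen root. The graph may have cycles, communities and overlapping generations of followers.

Let $D_v$ be the out-degree of $v$ and let $c\in(0,1)$ be the damping factor. PageRank is the minimal nonnegative solution of
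\begin{equation}\label{pr}
R_v=c\sum_{j\to v}\frac{R_j}{D_j}+1-c ,
\end{equation}
see \cite{GHL}. Let $F$ be the distribution function of $R_o$, and let $U_v$ be i.i.d.\ uniform r.v.s on $(0,1)$, used to break ties. Define the rank $Z_v$ of a node by
\[
1-1/Z_v=F(R_v-)+U_v\big(F(R_v)-F(R_v-)\big).
\]
The followers of the root then give a dependence structure with $A_j=c/D_j$ and $Q=1-c$.

Let $T=\sum_{j\to o}1/D_j$ be the weighted in-degree. If the out-degrees are bounded, $T$ has the same tail exponent as the in-degree.

\begin{theorem}\label{T6}
Let $T$ have tail exponent $k_T\in(1,\infty]$. Let the dependence structure of the root satisfy (A1), and (A2) for sums with every $\beta<k_T$.
\begin{enumerate}
\item If $m(s)<1$ for all $s\in(1,k_T)$, then $R_o$ has tail exponent $k_T$.
\item Otherwise $m(s)=1$ has a unique root $\alpha\in(1,k_T)$, and $R_o$ has tail exponent $\alpha$. If the limit is non-arithmetic at $\alpha$, then $R_o$ is regularly varying.
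\end{enumerate}
\end{theorem}

Dependence alone can produce a power law for PageRank, even with bounded in-degrees.

\begin{example}
Let $A_j=c>1/2$ and $Q=1-c$. Let $N$ be $0$ or $2$ with equal probabilities, independently of the ranks, and let
\[
P\{Z_1>z_1,Z_2>z_2\}=(z_1+z_2-1)^{-1},\qquad z_1,z_2\ge1 .
\]
Then (\ref{mt}) and (A1) hold, and (A2) holds for all $\beta$. The measure $tP\{N=2,(Z_1,Z_2)/t\in\cdot\}$ has limiting density $(z_1+z_2)^{-3}$. Therefore
\[
m(s)=c^s\int_0^1\big(w^{1/s}+(1-w)^{1/s}\big)^s\,dw\ \ge\ \frac\pi8\,(2c)^s\ \to\ \infty,\qquad s\to\infty .
\]
Since $m(1)=c$, there is a root $\alpha>1$. The limit is non-arithmetic because $S(\alpha)$ has a continuous law. So the finite-mean solution $R$ is regularly varying with index $\alpha$. As $m(2)=c^2(1+\pi/4)$, the usual value $c=0.85$ gives $1<\alpha<2$.

For the same dependence structure, the finite-mean solution of the maximum equation is the constant $1-c$. For independent followers $m(s)=c^s$, and $R$ has all moments by Lemma \ref{L6} below.

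The r.v.\ $R$ is the PageRank of the root of an actual random tree with out-degrees one. Give the root a label distributed as $R$. Let a node with label $x$ receive followers and their labels according to the law of $(N,(R_j)_{j\le N})$ given that the right-hand side of (\ref{eq}) equals $x$. The labels satisfy (\ref{pr}), and the sum of the labels in each generation has mean one. The remainder after $n$ iterations of (\ref{pr}) thus has mean $c^n$, so the labels form the minimal solution.
\end{example}

\section{Conclusions and discussion}\label{S4}

Regular variation of dependent influences is an assumption in \cite{M21,M22}. Under (A1)--(A3) and non-arithmeticity, it follows from the fixed-point equation for every solution with $ER^p<\infty$, and it holds for every nonzero solution if $\alpha'>0$. The tail index is determined by the joint behavior of the highest-ranked followers and their weights. In this regime, sums and maxima share the index exactly when those followers are asymptotically independent.

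The results have the following limits.
\begin{itemize}
\item Condition (A1) is easy to verify for a prescribed copula. For a given graph model it is a hypothesis that needs its own proof.
\item Theorem \ref{T3} compares the two equations for one dependence structure. On a given graph, PageRank and the Max-Linear Model may produce different ranks.
\item For independent followers, \cite{JO12,JO15} need weaker moment conditions than ours.
\item When the in-degree dominates, we obtain only the tail exponent.
\item We do not treat the case $\min_sm(s)=1$, the existence of solutions with exponent $\alpha'$, or extremal indices.
\end{itemize}

\section{Proofs}\label{S5}

\subsection{Auxiliary results}

We work with reciprocal indices. Put
\[
\gamma_0=1/\beta,\qquad\mu(\sigma)=m(1/\sigma),\qquad e_\sigma(z)=z^\sigma .
\]
The letter $C$ denotes constants that may change from line to line. We set $q=0$ on $(0,1]$ and identify $R$ with the right-hand side of (\ref{eq}). For $t>1$,
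\begin{equation}\label{quant}
P\{R>q(t)\}\le1/t\le P\{R\ge q(t+)\}.
\end{equation}

For a function $g\ge0$ on $(0,\infty)$ let
\[
Y_t(g)=\bigoplus_{j\le N}A_jg(Z_j/t),\qquad Y(g)=\bigoplus_ja_jg(rw_j).
\]
We regard $Y(g)$ as a function of $r>0$ and of the limiting configuration, under the measure $\nu=\tau r^{-2}dr\otimes P$. Both $Y_t$ and $Y$ are monotone, subadditive and positively homogeneous in $g$. Integration over $r$ gives
\begin{equation}\label{power}
\nu\{Y(e_\sigma)>y\}=\nu\{Y(e_\sigma)\ge y\}=\mu(\sigma)\,y^{-1/\sigma},\qquad\sigma,y>0 .
\end{equation}
By (A1) and the first bound in (A2), for all $t,u,y>0$,
\begin{equation}\label{dom}
tP\{Z^*>t/u\}\le Cu,\qquad tP\{Y_t(e_{\gamma_0})>y\}\le Cy^{-\beta}.
\end{equation}
The bound on $Q$ in (A2) is not used in this subsection, and part (a) of the next lemma uses only (A1).

\begin{lemma}\label{L1}
Let $t_n\to\infty$, let $g_n\ge0$ be measurable, and let $y>0$.

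(a) If $g\ge0$ is continuous and $(g-g_n)^+\to0$ locally uniformly on $(0,\infty)$, then
\[
\liminf_nt_nP\{Y_{t_n}(g_n)>y\}\ge\nu\{Y(g)>y\}.
\]

(b) Let $\sigma>0$. If $(g_n-e_\sigma)^+\to0$ locally uniformly and $g_n\le Ce_{\gamma_1}$ on $(0,1]$ for some $\gamma_1>\gamma_0$, then
\[
\limsup_nt_nP\{Y_{t_n}(g_n)\ge y\}\le\mu(\sigma)\,y^{-1/\sigma}.
\]
\end{lemma}

\begin{proof}
Let $h\ge0$ be continuous and vanish on $(0,\delta]$. Then $Y_t(h)=0$ unless $Z^*>\delta t$. Apply (A1) at the levels $rt$ with $r\ge\delta$. It shows that, given $Z^*>\delta t$, the r.v.\ $Z^*/t$ and the configuration converge jointly. Their limits are independent, and the first has density $\delta r^{-2}$ on $(\delta,\infty)$.

Only finitely many points contribute to $Y(h)$, so it is continuous in $r$ and the configuration. The portmanteau theorem gives
\begin{equation}\label{port}
\nu\{Y(h)>y\}\le\liminf_{t\to\infty}tP\{Y_t(h)>y\},\qquad\limsup_{t\to\infty}tP\{Y_t(h)\ge y\}\le\nu\{Y(h)\ge y\}.
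\end{equation}

(a) Take continuous compactly supported functions $0\le\xi_i\uparrow1$ on $(0,\infty)$, and let $h_i=\xi_i(g-1/i)^+$. For each $i$ we have $g_n\ge h_i$ for large $n$. Since $Y(h_i)\uparrow Y(g)$, the claim follows from (\ref{port}).

(b) Let $\delta<1/2$. Let $\xi$ be continuous with values in $[0,1]$, equal to $0$ on $(0,\delta]$ and to $1$ on $[2\delta,\infty)$. For large $n$,
\[
g_n\le(1+\delta)\,\xi e_\sigma+C\delta^{\gamma_1-\gamma_0}e_{\gamma_0}\qquad\mbox{on }(0,1/\delta].
\]
By (\ref{power})--(\ref{port}), for $0<\eps<y$ the upper limit in (b) is at most
\[
C\delta+\mu(\sigma)\Big(\frac{1+\delta}{y-\eps}\Big)^{1/\sigma}+C\big(\delta^{\gamma_1-\gamma_0}/\eps\big)^\beta .
\]
Let $\delta\to0$ and then $\eps\to0$.
\end{proof}

\begin{lemma}\label{L2}
(a) The function $\mu$ is finite on $[\gamma_0,\infty)$ and continuous on $(\gamma_0,\infty)$. Unless $\mu\equiv0$, the function $\lambda(\sigma)=\sigma\log\mu(\sigma)\in(-\infty,\infty]$ is convex on $(0,\infty)$. Moreover, $m_t(1/\sigma)\to\mu(\sigma)$ locally uniformly on $(\gamma_0,\infty)$.

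(b) Assume (A3) and put $\gamma=1/\alpha$. Then $\{\mu<1\}=(\gamma,\gamma')$ for some $\gamma'\in(1/p,\infty]$, and $\mu>1$ outside $[\gamma,\gamma']$. Near each finite endpoint $\ell$ of this interval, $|\mu(\sigma)-1|\ge c_0|\sigma-\ell|$ for some $c_0>0$. Finally, $P\{\bigoplus_ja_j>1\}>0$.
\end{lemma}

\begin{proof}
(a) Lemma \ref{L1}(a) and (\ref{dom}) give $\mu(\gamma_0)<\infty$. For $s\le\beta$ we have $S(s)^s\le1+S(\beta)^\beta$, so $\mu$ is finite on $[\gamma_0,\infty)$.

The function $\sigma\mapsto S(1/\sigma)$ is log-convex, being a sum or a supremum of exponentials. Also, $e^{\lambda(\sigma)}$ is the $L^{1/\sigma}$ (quasi-)norm of $S(1/\sigma)$ under the measure $\tau P$. H\"older's inequality therefore shows that $\lambda$ is convex, and continuity follows. For locally uniform convergence, apply Lemma \ref{L1} to $g_n=e_{\sigma_n}$ with $\sigma_n\to\sigma>\gamma_0$.

(b) We have $\lambda(\gamma)=0>\lambda(1/p)$ and $\gamma_0<\gamma<1/p$. All claims but the last follow from convexity. Convexity also gives $\lambda(\sigma)\ge\lambda(\gamma/2)>0$ for $\sigma\le\gamma/2$. If $\bigoplus_ja_j\le1$ almost surely, then $\lambda(\sigma)\le\sigma\log\tau$, which contradicts this for small $\sigma$.
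\end{proof}

In the notation of Section \ref{S2}, $\alpha'=1/\gamma'$.

\subsection{Proof of Theorem \ref{T2}}

Choose $x_0>0$ with $q(e^{x_0})>0$. For $x\ge x_0$ put
\[
\varphi(x)=\log q(e^x),\qquad\varphi^+(x)=\varphi(x+).
\]
The function $\varphi$ is nondecreasing and left-continuous. Hence $\varphi$ is lower semicontinuous and $\varphi^+$ is upper semicontinuous. Let $\ell_-\le\ell_+$ in $[0,\infty]$ be the lower and upper limits of $\varphi(x)/x$ as $x\to\infty$.

We first study the lines that can touch the graph of $\varphi$. This identifies $\ell=\lim\varphi(x)/x$ and bounds the increments of $\varphi(x)-\ell x$. We then show that these increments tend to zero.

\paragraph{\textbf{Touching lines}}
Call $\sigma$ a \emph{lower slope} if, along some sequence $x_n\to\infty$,
\[
\varphi(x_n+y)-\varphi(x_n)\ge\sigma y-o(1)
\]
locally uniformly in $y\in\mathbb R$. Call it an \emph{upper slope} if, in the same sense, $\varphi(x_n+y)-\varphi^+(x_n)\le\sigma y+o(1)$.

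\begin{lemma}\label{L3}
Every finite $\sigma\in[\ell_-,\ell_+]$ is both a lower and an upper slope.
\end{lemma}

\begin{proof}
Both sets of slopes are closed, by a diagonal argument. It is thus enough to consider the cases $\ell_-<\sigma<\ell_+$ and $\ell_-=\sigma=\ell_+$. Put $g(x)=\varphi(x)-\sigma x$ and $g^+(x)=\varphi^+(x)-\sigma x$. Over a distance $y$, each of them decreases by at most $\sigma y$.

In the first case both functions have lower limit $-\infty$ and upper limit $+\infty$. Given $L$, choose arbitrarily large $u<v<w$ with $g(u),g(w)>\sigma L$ and $g(v)<0$. Then $g>0$ on $[u,u+L]\cup[w,w+L]$. So the minimum of $g$ on $[u,w+L]$ is attained at distance at least $L$ from both ends. As $L$ is arbitrary, $\sigma$ is a lower slope. To see that it is an upper slope, choose $g^+(u),g^+(w)<-\sigma L$ and $g^+(v)>0$, and maximize $g^+$ on $[u-L,w]$.

In the second case $|g|,|g^+|\le\eps_n^2n$ on $[n,3n]$ for some positive $\eps_n\to0$. A minimizer $x_n$ of $g(x)+\eps_n(x-2n)^2/n$ on this interval satisfies $|x_n-2n|=o(n)$. Hence $g(x_n+y)-g(x_n)\ge-2\eps_n|y|$ for bounded $y$ and large $n$, so $\sigma$ is a lower slope. Maximizing $g^+(x)-\eps_n(x-2n)^2/n$ shows that it is an upper slope.
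\end{proof}

For touching from above we need the following growth bound, which is proved later: for some $\gamma_1>\gamma_0$,
\begin{equation}\label{grow}
q(tz)\le Cq(t)z^{\gamma_1},\qquad t\ge e^{x_0},\quad0<z\le1 .
\end{equation}
It implies $q(t)\ge t^{\gamma_1}/C$. Together with (A2), it gives
\begin{equation}\label{Qsmall}
tP\{Q>v_1q(t)\}\le Cv_1^\beta,\qquad\mbox{where } v_1=t^{-(\gamma_1-\gamma_0)/2}.
\end{equation}

\begin{lemma}\label{L4}
Let $I\subset(\gamma_0,\infty)$ be a compact interval. There are $C,\delta>0$ and a nonincreasing function $\omega(x)\to0$ such that the following holds for $\sigma\in I$ and $0\le L\le x-x_0$.

(a) If $\varphi(x+y)\ge\varphi(x)+\sigma y$ for $|y|\le L$, then $\mu(\sigma)\le1+Ce^{-2\delta L}+\omega(x)$.

(b) Assume (\ref{grow}). If $\varphi(x+y)\le\varphi^+(x)+\sigma y$ for $|y|\le L$, then $\mu(\sigma)\ge1-Ce^{-2\delta L}-\omega(x)$.

\noindent If the rate condition of item 3 holds for all $s$ with $1/s\in I$, then $\omega$ can be chosen integrable at infinity.
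\end{lemma}

\begin{proof}
Let $\Delta_I(t)=\sup_{t'\ge t,\,\sigma\in I}|m_{t'}(1/\sigma)-\mu(\sigma)|$. It tends to $0$ by Lemma \ref{L2}. We have $tP\{Y_t(e_\sigma)>y\}=y^{-1/\sigma}m_{ty^{1/\sigma}}(1/\sigma)$, and so
\begin{equation}\label{near}
\big|tP\{Y_t(e_\sigma)>y\}-\mu(\sigma)\big|\le C|y-1|+C\Delta_I(2^{-\beta}t),\qquad1/2\le y\le2 .
\end{equation}
Put $t=e^x$, $u=e^{-L}$ and $v=u^{(\min I-\gamma_0)/2}$. Then $u^{\sigma-\gamma_0}\le v^2$.

(a) Let $f(z)=q(tz)/q(t)$, so that $R\ge q(t)Y_t(f)$. We have $f\ge e_\sigma$ on $[u,1/u]$, and hence $e_\sigma\le f+v^2e_{\gamma_0}$ on $(0,1/u]$. Consequently $R>q(t)$ whenever
\[
Z^*\le t/u,\qquad Y_t(e_\sigma)>1+v,\qquad Y_t(e_{\gamma_0})\le1/v .
\]
By (\ref{quant}), (\ref{dom}) and (\ref{near}),
\[
1\ge\mu(\sigma)-C(u+v+v^\beta)-C\Delta_I(2^{-\beta}t).
\]

(b) Let $f(z)=q(tz)/q(t+)$. Now $f\le e_\sigma$ on $[u,1/u]$. For $z<u$, the bound (\ref{grow}) at the point $tu$ gives $f(z)\le Cf(u)(z/u)^{\gamma_0}\le Cv^2z^{\gamma_0}$. Consequently $R<q(t+)$ whenever
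\[
Z^*\le t/u,\qquad Y_t(e_\sigma)\le1-2v-2v_1,\qquad Cv^2Y_t(e_{\gamma_0})\le v,\qquad Q\le v_1q(t).
\]
If $v+v_1\le1/4$, then (\ref{quant}), (\ref{dom}), (\ref{Qsmall}) and (\ref{near}) give
\[
1\le\mu(\sigma)+C(u+v+v^\beta)+C\big(v_1+v_1^\beta+\Delta_I(2^{-\beta}t)\big).
\]
If $v+v_1>1/4$, this inequality is trivial for $C\ge4$.

Thus we may take $\omega(x)=C\Delta_I(2^{-\beta}e^x)$ plus an exponentially decreasing function.
\end{proof}

\paragraph{\textbf{A maximum principle}}
Let $\ell\in\{\gamma,\gamma'\}$ be finite. Put
\[
\psi(x)=\varphi(x)-\ell x,\qquad\psi^+(x)=\psi(x+),
\]
and let $\iota=1$ if $\ell=\gamma$ and $\iota=-1$ if $\ell=\gamma'$. Since $\varphi$ is nondecreasing,
\begin{equation}\label{mono}
\psi(x)\le\psi(x+u)+\ell u,\qquad u\ge0 .
\end{equation}
The next lemma says that the values of $\psi$ in a window control all its values further on in the direction $\iota$.

\begin{lemma}\label{L5}
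Let $\varphi(x)/x\to\ell$ and let (\ref{grow}) hold. For every $\eta>0$ there is $L=L(\eta)$ such that, for every $\eps>0$ and all sufficiently large $x$,
\begin{equation}\label{win}
\inf_{|u|\le L}\psi(x+u)-\eta-\eps y\ \le\ \psi(x+\iota y)\ \le\ \sup_{|u|\le L}\psi(x+u)+\eta+\eps y
\end{equation}
for all $y\ge0$ with $x+\iota y\ge x_0$. For $\ell=\gamma$, the left inequality holds under the sole assumption $\ell_-\ge\gamma$.
\end{lemma}

\begin{proof}
By Lemma \ref{L2}(b) there is $d>0$ with $I=[\ell-d,\ell+d]\subset(\gamma_0,\infty)$ and
\begin{equation}\label{sign}
\mu(\ell-\iota h)\ge1+c_0h,\qquad\mu(\ell+\iota h)\le1-c_0h,\qquad0\le h\le d .
\end{equation}
Take $C,\delta,\omega$ from Lemma \ref{L4}. Choose $L>1$ such that
\begin{equation}\label{Lchoice}
\eta\delta e^{-\delta y}\le d/2\quad\mbox{and}\quad Ce^{-2\delta y}\le c_0\eta\delta e^{-\delta y}\qquad\mbox{for } y\ge L-1 .
\end{equation}
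We may assume $\eps\le d/4$. The function $b(y)=\eps y-\eta e^{-\delta y}$ is concave.

For the left inequality, minimize $\psi(x+\iota y)+b(y)$ over the admissible $y$. If $\iota=1$, this function tends to $\infty$ because $\ell_-\ge\gamma$, so a minimizer $y^*$ exists. If $\iota=-1$, the range of $y$ is compact. In that case $\sup_{[x_0,x+1]}|\psi|=o(x)$ forces $y^*\le x/3$ for large $x$. In both cases $x^*=x+\iota y^*\ge2x/3$, and all $y\in[0,2y^*]$ are admissible.

By minimality and concavity,
\[
\psi(x^*+\iota u)-\psi(x^*)\ge b(y^*)-b(y^*+u)\ge-hu,\qquad|u|\le y^*,
\]
where $h=b'(y^*)=\eps+\eta\delta e^{-\delta y^*}$. Suppose $y^*\ge L-1$. Then $h\le d$, and Lemma \ref{L4}(a) applies at $x^*$ with slope $\ell-\iota h$ and half-width $y^*$. With (\ref{sign}) it gives
\begin{equation}\label{contra}
c_0h\le Ce^{-2\delta y^*}+\omega(x^*).
\end{equation}
By (\ref{Lchoice}) this implies $c_0\eps\le\omega(x^*)$, which is false for large $x$. Hence $y^*<L-1$, and
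\[
\psi(x+\iota y)+\eps y\ge\psi(x^*)+b(y^*)\ge\inf_{|u|\le L}\psi(x+u)-\eta .
\]
This argument did not use (\ref{grow}).

For the right inequality, maximize $\psi^+(x+\iota y)-b(y)$. Since $\psi(x)=o(x)$, a maximizer $y^*$ exists and has the same properties as before. Now $\psi(x^*+\iota u)-\psi^+(x^*)\le hu$ for $|u|\le y^*$. If $y^*\ge L-1$, then Lemma \ref{L4}(b) with slope $\ell+\iota h$ again gives (\ref{contra}). So $y^*<L-1$, and
\[
\psi(x+\iota y)-\eps y\le\psi^+(x^*)+\eta\le\sup_{|u|\le L}\psi(x+u)+\eta .\qedhere
\]
\end{proof}

\paragraph{\textbf{Tail exponent}}
Let $\sigma\ge0$ be a lower slope along $x_n$, and let $t_n=e^{x_n}$. Lemma \ref{L1}(a) with $g_n(z)=q(t_nz)/q(t_n)$, together with (\ref{quant}), gives $\nu\{Y(e_\sigma)>1\}\le1$. For $\sigma=0$ the left side is infinite by Lemma \ref{L2}(b). So $\sigma>0$ and $\mu(\sigma)\le1$. By Lemma \ref{L3}, $\ell_-\ge\gamma$.

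We can now prove (\ref{grow}). Use the left inequality in (\ref{win}) with $\ell=\gamma$, $\eta=1$, $\eps<\gamma-\gamma_0$, and the window centered at $x+L$. With (\ref{mono}) it gives
\[
\varphi(x+y)-\varphi(x)\ge(\gamma-\eps)y-C
\]
for all $y\ge0$ and all large $x$. Since $\varphi$ is locally bounded, this extends to $x\ge x_0$ with a larger $C$. This is (\ref{grow}) with $\gamma_1=\gamma-\eps$ for $tz\ge e^{x_0}$. For $1<tz<e^{x_0}$ we have $q(tz)\le q(e^{x_0})\le Cq(t)t^{-\gamma_1}\le Cq(t)z^{\gamma_1}$.

Next let $\sigma>0$ be an upper slope. Apply Lemma \ref{L1}(b) to $g_n(z)=q(t_nz)/q(t_n+)$ with $y<1$. By (\ref{quant}), (\ref{grow}) and (\ref{Qsmall}) we get $1\le\mu(\sigma)y^{-1/\sigma}$, so $\mu(\sigma)\ge1$. By Lemma \ref{L3}, every finite $\sigma\in[\ell_-,\ell_+]$ is therefore a root of $\mu=1$. There are at most two roots, so
\[
\ell_-=\ell_+=:\ell\in\{\gamma,\gamma',\infty\}.
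\]

Suppose $\ell=\infty$. We show that $\gamma'=\infty$. The function $\varphi(x)-nx$ attains its minimum on $[x_0,\infty)$ at some $x_n$, and $x_n\to\infty$ because $\varphi$ is finite. With $t_n=e^{x_n}$,
\[
q(t_nz)/q(t_n)\ge z^n\ge n(z-1),\qquad z\ge1 .
\]
Apply Lemma \ref{L1}(a) with $g(z)=K(z-1)^+$ and let $K\to\infty$. We obtain $\tau Ew^*\le1$, where $w^*=\max\{w_j:a_j>0\}$ and $\max\emptyset=0$. By dominated convergence,
\[
\mu(\sigma)\le\tau E\big[(w^*)^{1-\gamma_0/\sigma}S(\beta)^{1/\sigma}\big]\to\tau Ew^*\le1,\qquad\sigma\to\infty .
\]
Hence $\limsup_{\sigma\to\infty}\lambda(\sigma)/\sigma\le0$. If $\gamma'$ were finite, the convex function $\lambda$ would grow at least linearly. So $\gamma'=\infty$.

In all cases $\log q(t)/\log t\to\ell\in\{\gamma,\gamma'\}$. This means that $R$ has tail exponent $k=1/\ell\in\{\alpha,\alpha'\}$. Since $\alpha'<p<\alpha$, item 1 follows.

\paragraph{\textbf{Regular variation}}
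Let $\ell=1/k$ be finite. Apply (\ref{win}) with $\eta=1$, centering the window at $x-L$ for the upper bound and at $x+L$ for the lower bound. The point $x+\iota y$ lies either in the window or beyond its center in the direction $\iota$. Using (\ref{mono}) and letting $\eps\to0$, we get
\begin{equation}\label{bdd}
\limsup_{x\to\infty}|\psi(x+y)-\psi(x)|\le2\ell L(1)+1\qquad\mbox{for every } y\in\mathbb R .
\end{equation}
The bound does not depend on $y$.

Let $x_n\to\infty$. Apply Helly's theorem to $\varphi(x_n+\cdot)-\varphi(x_n)$. Along a subsequence,
\[
\psi(x_n+y)-\psi(x_n)\to\chi(y)\qquad\mbox{for all } y\in\mathbb R ,
\]
and $\chi$ is bounded by (\ref{bdd}). It suffices to show that $\chi$ is constant. Then $\chi\equiv0$ for every such subsequence, so $q$ is regularly varying with index $\ell$. This is equivalent to the claim of item 2 \cite[Sec.~1.5.7]{BGT}.

The function $\chi$ inherits (\ref{mono}). By (\ref{mono}), suprema and infima over a window differ from those over a finite grid by at most $\ell$ times the mesh. So (\ref{win}) passes to the limit: for all $x\in\mathbb R$, $y\ge0$ and $\eta>0$,
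\begin{equation}\label{winlim}
\inf_{|u|\le L(\eta)}\chi(x+u)-\eta\le\chi(x+\iota y)\le\sup_{|u|\le L(\eta)}\chi(x+u)+\eta .
\end{equation}

Suppose $\chi_-=\inf\chi<\chi_+=\sup\chi$. Put $\eta_0=(\chi_+-\chi_-)/3$ and $L_0=L(\eta_0)$. In the right inequality of (\ref{winlim}), take for $x+\iota y$ a fixed point where $\chi>\chi_+-\eta_0$. This gives
\begin{equation}\label{high}
\sup_{|u|\le L_0}\chi(x+u)\ge\chi_-+\eta_0\qquad\mbox{whenever $-\iota x$ is large enough.}
\end{equation}
Call a sequence $(y_i)$ \emph{minimizing} if $\chi(y_i)\to\chi_-$. By the left inequality of (\ref{winlim}), there is a minimizing sequence with $-\iota y_i\to\infty$. We shall spread this minimum over a whole window, contradicting (\ref{high}).

Write $S=S(k)$. Let $H$ be the set of $h\in\mathbb R$ such that, for every $\rho>0$,
\begin{equation}\label{H}
P\big\{|\log w_j-k\log S-h|<\rho\ \mbox{ for some active } j\big\}>0 .
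\end{equation}
Almost surely $\log w_j-k\log S\in H$ for all active $j$. So $H$ is contained in no lattice $d\mathbb Z$.

\emph{Claim: if $(y_i)$ is minimizing and $h\in H$, then there is a minimizing sequence of the form $y_i+h+o(1)$.}

If not, there are $\rho>0$ and a subsequence along which $\chi(y_i+u)\ge\chi_-+\rho$ for $|u-h|\le\rho$. Put
\[
g(z)=z^\ell\exp\big((\rho-|\log z-h|)^+\big).
\]
Fix $i$ in the subsequence and let $t_n=e^{x_n+y_i}$. Then
\[
\lim_{n\to\infty}\frac{q(t_nz)}{q(t_n)}=z^\ell e^{\chi(y_i+\log z)-\chi(y_i)}\ge g(z)\,e^{\chi_--\chi(y_i)} .
\]
The functions on the left are monotone and $g$ is continuous, so this lower bound holds locally uniformly up to $o(1)$. Lemma \ref{L1}(a) and (\ref{quant}) give $\nu\{Y(g)>e^{\chi(y_i)-\chi_-}\}\le1$. Letting $i\to\infty$, we get
\begin{equation}\label{le1}
\nu\{Y(g)>1\}\le1 .
\end{equation}

On the other hand, $g\ge e_\ell$, and the set $\{Y(e_\ell)>1\}=\{r>S^{-k}\}$ has measure $m(k)=1$. On the event in (\ref{H}), take $r=S^{-k}$. Then $Y(e_\ell)=1$, and $g(rw_j)>e_\ell(rw_j)$ for an active $j$. By Definition \ref{D2}, this gives $Y(g)>1$ for both sums and maxima. Since $Y(g)$ is lower semicontinuous in $r$, the inequality persists for slightly smaller $r$. Hence $\nu\{Y(g)>1\}>1$. This contradicts (\ref{le1}) and proves the claim.

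By iteration, the claim holds for every finite sum $h$ of elements of $H$. Fix $\rho\in(0,1/2)$ with $2\ell\rho<\eta_0$. The group generated by $H$ is dense in $\mathbb R$, so there are two such sums with $0<h_2-h_1<\rho$. The sums $(J-j)h_1+jh_2$, $0\le j\le J$, form an arithmetic progression with step less than $\rho$. Take $J$ so large that its length exceeds $2L_0+2$, and let $\bar h$ be its midpoint.

Start from a minimizing sequence with $-\iota y_i\to\infty$, and apply the claim to each term of the progression. For large $i$, every point within $L_0$ of $y_i+\bar h$ has, at most $2\rho$ to its right, a point where $\chi=\chi_-+o(1)$. By (\ref{mono}),
\[
\sup_{|u|\le L_0}\chi(y_i+\bar h+u)\le\chi_-+2\ell\rho+o(1).
\]
This contradicts (\ref{high}). Item 2 is proved.

\paragraph{\textbf{Pure power tail}}
Now $\ell=\gamma$ and $\iota=1$. For small enough $d$, the function $\omega$ in the proof of Lemma \ref{L5} is integrable. Repeat that proof with the concave function
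\[
b(y)=\eps y-\eta e^{-\delta y}+c_0^{-1}\int_x^{x+y}\omega(u)\,du
\]
and its supergradient $h=\eps+\eta\delta e^{-\delta y^*}+\omega(x^*)/c_0$ at $y^*$. Let $x$ be so large that $\omega(x)\le c_0d/4$. If $y^*\ge L-1$, then $h\le d$, and (\ref{contra}) gives $c_0\eps\le0$, which is false.

The threshold for $x$ no longer depends on $\eps$, so we may let $\eps\to0$. For all large $x$ and all $y\ge0$ we obtain
\[
\inf_{|u|\le L}\psi(x+u)-\eta-c_0^{-1}\!\int_x^\infty\!\omega\ \le\ \psi(x+y)\ \le\ \sup_{|u|\le L}\psi(x+u)+\eta+c_0^{-1}\!\int_x^\infty\!\omega .
\]
Hence $\psi$ is bounded. In the non-arithmetic case, the oscillation of $\psi$ on $[x-L,x+L]$ tends to zero by item 2 and (\ref{mono}). Then $\limsup\psi-\liminf\psi\le2\eta$ for every $\eta$, so $\psi$ converges. Since $q(t)=t^{1/\alpha}e^{\psi(\log t)}$, item 3 follows by inversion.\qed

\subsection{Proof of Theorem \ref{T3}}

We need an upper bound that does not rely on (A3).

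\begin{lemma}\label{L6}
Assume (A1) and the first bound in (A2). Let $0<p<k<\beta$ with $m(p)<1$ and $m(k)<1$. Let $q_0$ be a regularly varying function of index $1/k$ such that $P\{Q>q_0(t)\}\le1/t$ for large $t$. Then every solution with $ER^p<\infty$ satisfies $q(t)=O(q_0(t))$.
\end{lemma}

\begin{proof}
By Lemma \ref{L2}(a) there is $\sigma_1>1/p$ with $\mu<1$ on $[1/k,\sigma_1]$. Take a positive continuous function $\tilde q\sim q_0$ on $[1,\infty)$, and suppose that $q/\tilde q$ is unbounded. Put
\[
b_n(x)=\int_0^x\min(y/n,\ \sigma_1-1/k)\,dy .
\]
Since $q(t)=O(t^{1/p})$, the upper semicontinuous function $q(t+)e^{-b_n(\log t)}/\tilde q(t)$ tends to zero as $t\to\infty$. It attains its maximum over $t\ge1$ at some $t_n$.

As $b_n\to0$ pointwise, these maxima tend to infinity. Therefore $t_n\to\infty$ and $q(t_n+)/q_0(t_n)\to\infty$. It follows that $t_nP\{Q>\eps q(t_n+)\}\to0$ for each $\eps>0$. By maximality, for $z>1/t_n$,
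\[
g_n(z):=\frac{q(t_nz)}{q(t_n+)}\le\frac{\tilde q(t_nz)}{\tilde q(t_n)}\,e^{b_n(\log t_n+\log z)-b_n(\log t_n)} .
\]
The derivative $b_n'$ is $1/n$-Lipschitz. So, along a subsequence, the right side converges locally uniformly to $z^\sigma$ for some $\sigma\in[1/k,\sigma_1]$. By Potter's bounds \cite[Thm.~1.5.6]{BGT}, it is at most $Cz^{\gamma_1}$ for $z\le1$, where $\gamma_0<\gamma_1<1/k$. Now (\ref{quant}) and Lemma \ref{L1}(b) give $1\le\mu(\sigma)(1-\eps)^{-1/\sigma}$ for all $\eps\in(0,1)$. This contradicts $\mu(\sigma)<1$.
\end{proof}

Write $m_+$ and $m_\vee$ for the function (\ref{m}) for sums and maxima. We have $m_\vee\le m_+$, and (A2) for sums implies (A2) for maxima. By Theorem \ref{T2}, $R$ has tail exponent $\alpha$.

If the followers are asymptotically independent, then $m_\vee=m_+$, and Theorem \ref{T2} applies to $M$ with the same $\alpha$.

Otherwise, with positive probability, the finite sum $\sum_ja_jw_j^{1/\alpha}$ strictly exceeds its largest term. Hence $m_\vee(\alpha)<m_+(\alpha)=1$. By continuity, $m_\vee(s)<1$ for some $s\in(\alpha,\beta)$. Also $m_\vee(p)<1$. Lemma \ref{L6} with $q_0(t)=t^{1/s}$ gives $P\{M>x\}=O(x^{-s})$.\qed

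\subsection{Proof of Theorem \ref{T4}}

Put $J(\kappa)=\tau E(S(k)\oplus w_0^{1/k}/\kappa)^k$. Since $Z_0$ is standard Pareto, $\tau Ew_0=1$. The function $J$ is continuous and nonincreasing, with $J(1)\ge1$ and $J(\infty)=m(k)<1$. So $J(\kappa)=1$ for some $\kappa\ge1$. At any such point, $S(k)\oplus w_0^{1/k}/\kappa>S(k)$ with positive probability, and hence $J<1$ to the right of it. The root is therefore unique.

Let $\kappa_-\le\kappa_+$ be the lower and upper limits of $q(t)/q_0(t)$. We have $\kappa_-\ge1$ because $R\ge Q$, and $\kappa_+<\infty$ by Lemma \ref{L6}.

Regard $Q$ as an additional follower with weight one, rank $Z_0$ and its own test function. By the assumed joint convergence, the proof of Lemma \ref{L1} applies unchanged to
\[
\frac{R}{q_0(t)}=Y_t\Big(\frac{q(t\,\cdot)}{q_0(t)}\Big)\oplus\frac{q_0(Z_0)}{q_0(t)} .
\]
Locally uniformly in $z$, the ratio $q_0(tz)/q_0(t)$ tends to $z^{1/k}$, while $q(tz)/q_0(t)$ lies between $\kappa_-z^{1/k}-o(1)$ and $\kappa_+z^{1/k}+o(1)$. Potter's bounds give the domination required in part (b). Thus, for $y>0$,
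\[
\Big(\frac{\kappa_-}{y}\Big)^kJ(\kappa_-)\le\liminf_{t\to\infty}tP\{R>yq_0(t)\},\qquad\limsup_{t\to\infty}tP\{R\ge yq_0(t)\}\le\Big(\frac{\kappa_+}{y}\Big)^kJ(\kappa_+).
\]
By (\ref{quant}), the lower limit is at most $1$ for $y>\kappa_-$, and the upper limit is at least $1$ for $y<\kappa_+$. Hence $J(\kappa_-)\le1\le J(\kappa_+)$, which forces $\kappa_+\le\kappa\le\kappa_-$. So $q\sim\kappa q_0$, and the statement follows by inversion.\qed

\subsection{Proof of Theorem \ref{T5}}

The quantile functions of nonnegative laws with finite mean form a complete metric space under $E|q(Z)-\hat q(Z)|$. This is the Wasserstein distance, i.e.\ the smallest mean distance over all couplings. By (\ref{mt}) and $EQ<\infty$, the right-hand side of (\ref{eq}) maps this space into itself. The images of $q$ and $\hat q$ are at distance at most
\[
E\sum_jA_j|q(Z_j)-\hat q(Z_j)|\le c\,E|q(Z)-\hat q(Z)| .
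\]
Banach's theorem gives a unique fixed point, which is the limit of the iterates started from $q=0$.

For the second claim it suffices to consider sums. Let $g$ be continuous with $0\le g\le1_{(1,\infty)}$. Integrate Lemma \ref{L1}(a) over $y$ and use Fatou's lemma and (\ref{mt}):
\[
\int Y(g)\,d\nu\le\liminf_{t\to\infty}tEY_t(g)\le c .
\]
As $g\uparrow1_{(1,\infty)}$, the left side increases to $\tau E\sum_ja_jw_j=m(1)$.\qed

\subsection{Proof of Corollary \ref{C1}}

Condition (\ref{mt}) holds with $c=E\sum_jA_j$. The three moment functions in the statement are convex, are less than one at $s=1$, and tend to infinity. So the $\alpha_i$ are well defined. Let $s\ge1$. Denote by $R$ and $M$ the solutions for sums and maxima, and by $R^{(n)}$ and $M^{(n)}$ the iterates started from zero.

Conditioning on the weights, we obtain for any copula
\[
\|R^{(n+1)}\|_s\le\Big\|\sum_jA_j\Big\|_s\|R^{(n)}\|_s+\|Q\|_s,\qquad E(M^{(n+1)})^s\le E\sum_jA_j^s\cdot E(M^{(n)})^s+EQ^s .
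\]
Hence $ER^s<\infty$ for $s<\alpha_1$, and $EM^s<\infty$ for $s<\alpha_2$. In the other direction,
\[
ER^s\ge E\sum_jA_j^s\cdot ER^s,\qquad EM^s\ge E\max_jA_j^s\cdot EM^s ,
\]
where the second inequality keeps only the follower with the largest weight. Both solutions are nonzero. So $ER^s=\infty$ for $s>\alpha_2$, and $EM^s=\infty$ for $s>\alpha_3$.

Now let the ranks be all equal with probability $\theta$ and independent otherwise. Then (A1) holds, (A2) holds for all $\beta$, and
\[
m(s)=\theta E\Big(\bigoplus_jA_j\Big)^s+(1-\theta)E\sum_jA_j^s .
\]
For $s$ in the stated interval, one of the two expectations is at least $1$ and the other is at most $1$. So $m(s)=1$ for some $\theta\in[0,1]$. Theorem \ref{T2} with $p=1$ shows that the tail exponent is $s$.\qed

\subsection{Proof of Theorem \ref{T6}}

The rank $Z_o$ is standard Pareto and $R_o=q(Z_o)$ almost surely \cite{Ru}. Unimodularity is preserved by adding i.i.d.\ marks, and it implies that almost surely $R_v=q(Z_v)$ for all $v$ \cite{AL}. So $R_o$ solves (\ref{eq}). Unimodularity also gives
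\[
E\sum_{j\to o}\frac{c}{D_j}\,g(Z_j)=c\,E[g(Z_o);D_o>0]\le c\,Eg(Z_o),
\]
which is (\ref{mt}). The same identity, applied to the iterates of (\ref{pr}) started from zero, gives $ER_o\le1$. By Theorem \ref{T5}, $m(1)\le c<1$.

Suppose that $m<1$ on $(1,k_T)$. Lemma \ref{L6} with $p=1$ and $q_0(t)=t^{1/s}$ gives $P\{R_o>x\}=O(x^{-s})$ for every $s\in(1,k_T)$. Since $R_j\ge1-c$ for all $j$, we also have $R_o\ge c(1-c)T$. So the tail exponent of $R_o$ is $k_T$.

Otherwise, by continuity, $m(\alpha)=1$ for some $\alpha\in(1,k_T)$. Then (A3) holds with $p=1$ and any $\beta\in(\alpha,k_T)$. The root is unique in $(1,k_T)$ by Lemma \ref{L2}(b), and Theorem \ref{T2} gives the remaining statements.\qed

\end{document}
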